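\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Ave}{Ave}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\pr}{pr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{c_{|\Omega|}}
\newcommand{\T}{^{\intercal}}

\begin{document}
\title{An Elementary Proof of the Error Bound for Group Lasso Regularized Rank Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rank regression with a group Lasso penalty tolerates heavy-tailed noise and can be tuned by simulation. Lin, Shi, Xiao and Zhang bounded its estimation error using symmetrization, the contraction principle, the bounded difference inequality and a maximal inequality. We replace all four tools by one short induction, in which each random summand is evaluated at a single point determined by the earlier summands. The same induction bounds the regularization parameter. The resulting proof is self-contained and gives the theorem under the original assumptions, with the original probability and a smaller constant.
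\end{abstract}

\section{Introduction}
Suppose that a response $y\in\R^n$, $n\ge2$, follows the linear model
\[
y=X\beta^*+\epsilon,
\]
with a fixed design $X\in\R^{n\times p}$ having rows $X_1,\dots,X_n$, an unknown $\beta^*\in\R^p$, and errors $\epsilon_i$ that need not have any moments. For coefficients that are sparse at the level of groups, \citet{Lin} combine the Wilcoxon rank loss \citep{Jaeckel} with the group Lasso \citep{YuanLin}. Given $\lambda>0$, their estimator is
\begin{equation}\label{eq:est}
\hat\beta(\lambda)\in\operatorname*{arg\,min}_{\beta\in\R^p}
\Big\{\frac1{n(n-1)}\sum_{i\ne j}\big|(y-X\beta)_i-(y-X\beta)_j\big|+\lambda\Psi(\beta)\Big\}.
\end{equation}
Here $\Psi(\beta)=\sum_{l=1}^g w_l\|\beta_{\cG_l}\|_2$, the groups $\cG_l$ partition $\{1,\dots,p\}$, and $w_l>0$. Their main theorem \citep[Theorem~1]{Lin} bounds $\|\hat\beta-\beta^*\|_2$ for a choice of $\lambda$ that does not depend on the error distribution. It extends the result of \citet{Wang} for the rank Lasso.

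The difficulty in such a theorem is to compare the loss with its expectation uniformly near $\beta^*$. Following Wang et al., Lin et al.\ apply the bounded difference inequality \citep{McDiarmid}, symmetrize with an independent sample, invoke the contraction principle \citep[Theorem~4.12]{LT}, and finish with a maximal inequality \citep[Lemma~14.12]{BvdG}. A separate tail inequality for U-statistics controls $\lambda$. This is the established scheme for Lipschitz losses \citep{vdG}. A shorter variant works with exponential moments throughout \citep{BC,He}, but it still relies on symmetrization and contraction. For sums with centered random coefficients, \citet{KC} avoid symmetrization through a comparison in the convex order.

We obtain the uniform comparison from a fact about real numbers: if $A+t\le z_+$ and $A-t\le z_-$, then every $1$-Lipschitz function $\varphi$ satisfies
\[
A+\varphi(t)\le\frac{z_++z_-}2+\varphi\Big(\frac{z_+-z_-}2\Big).
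\]
The right-hand side does not involve $(A,t)$. It therefore bounds a supremum over $(A,t)$ while evaluating $\varphi$ at only one point. When $\varphi$ is random, centered and independent of $z_\pm$, that value is a scalar random variable of mean zero. Induction on the number of summands then bounds the exponential moment of the supremum directly. No empirical process theorem or concentration theorem is used, and no auxiliary sample or random signs are introduced.

The argument draws on earlier ideas. The half-difference of two optimal values is the prediction rule of the minimax forecaster in online learning \citep{Chung,CB,CBS}, and \citet{RS} systematically derive tail bounds from pathwise inequalities of this kind. Treating one summand at a time is also how the contraction principle is proved \citep{LT,MZ}. We keep the averaging over disjoint pairs and the chord bound for the exponential from \citet{Hoeffding}, as well as the usual cone and convexity argument \citep{BRT,Wang,Lin}. Up to constants, our two lemmas also follow from the classical tools. Our contribution is their direct proof and the resulting elementary proof of the theorem.

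Section~\ref{sec:statement} states the tuning rule and the error bound, Section~\ref{sec:proof} contains the whole proof, and Section~\ref{sec:conclusion} concludes. The optimization algorithm of Lin et al.\ is independent of the error bound and is not considered here.

\medskip
\noindent\textbf{Notation:} We write $[m]=\{1,\dots,m\}$, $t_+=\max\{t,0\}$, $\zeta_{ij}=\epsilon_i-\epsilon_j$, $\zeta=\zeta_{12}$ and $d_{ij}=X_i-X_j$. The symbol $\Ave$ denotes the average over the $n(n-1)$ ordered pairs $i\ne j$. Throughout,
\[
\cE=\cE(n,p):=n^{-1}\log p+\sqrt{n^{-1}\log p},\qquad\text{so that}\quad p\le e^{n\cE^2}.
\]

\section{Simulation-Based Tuning and Its Error Bound}\label{sec:statement}
This section recalls the setting of \citet{Lin} and states the theorem.

\subsection{Regularization Parameter}
In the variable $\gamma=\beta-\beta^*$, the objective in \eqref{eq:est} is the convex function
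\[
F_\lambda(\gamma)=L_0(\gamma)+\lambda\Psi(\beta^*+\gamma),\qquad
L_0(\gamma)=\Ave|\zeta_{ij}-d_{ij}\T\gamma|.
\]
Let $S_n=-\Ave\sign(\zeta_{ij})d_{ij}$, and let $\Psi^d(v)=\max_l\|v_{\cG_l}\|_2/w_l$ be the norm dual to $\Psi$. Since $|z-t|-|z|\ge-t\sign(z)$,
\begin{equation}\label{eq:subgrad}
L_0(\gamma)-L_0(0)\ge S_n\T\gamma\ge-\Psi^d(S_n)\Psi(\gamma).
\end{equation}
Fix $c_0>1$ and $\alpha_0\in(0,1)$. The tuning rule is
\begin{equation}\label{eq:lambda}
\lambda^*=c_0\,Q_{\Psi^d(S_n)}(1-\alpha_0),
\end{equation}
where $Q$ denotes the quantile function. For i.i.d.\ continuous errors, the vector $r$ of their ranks is a uniform permutation and $S_n=-\frac{2}{n(n-1)}\sum_i(2r_i-n-1)X_i$. Thus $\lambda^*$ can be simulated.

\begin{remark}
Here, as in Lin et al., the estimator is defined for $\lambda>0$, so the rule presupposes $\lambda^*>0$. This is automatic if $\alpha_0<1/2$ and two rows of $X$ differ: exchanging the corresponding ranks changes $S_n$, so $\pr(S_n=0)\le1/2$.
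\end{remark}

\subsection{Finite-Sample Bound}
Let $\Omega$ be the union of the groups on which $\beta^*$ is not identically zero, and let $\bar\Omega$ be its complement. Denote by $\Psi_\Omega$ and $\Psi_{\bar\Omega}$ the parts of the sum defining $\Psi$ that come from groups in $\Omega$ and in $\bar\Omega$. Put
\[
\cO=\Big(\sum_{l:\,\cG_l\subseteq\Omega}w_l^2\Big)^{1/2},\qquad
c_p=\max_l\frac{\sqrt{|\cG_l|}}{w_l},\qquad
\bar c=1+\frac{c_0+1}{c_0-1}.
\]
Then $\Psi=\Psi_\Omega+\Psi_{\bar\Omega}$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:norms}
\Psi_\Omega(\gamma)\le\cO\|\gamma\|_2,\qquad
\|\gamma\|_1\le c_p\Psi(\gamma),\qquad
\Psi^d(v)\le c_p\|v\|_\infty.
\end{equation}
The hypotheses are exactly those of \citet[Assumption~1]{Lin}.

\begin{assumption}\label{ass}
There are constants $b_1,b_2,b_3>0$ with the following properties.
\begin{enumerate}
\item[(A1)] \textbf{Design.} We have $\sum_iX_i=0$ and $\|X_i\|_\infty\le b_1$ for all $i$. Moreover, $\|X\gamma\|_2^2\ge nb_2\|\gamma\|_2^2$ whenever $\Psi_{\bar\Omega}(\gamma)\le(\bar c-1)\Psi_\Omega(\gamma)$.
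\item[(A2)] \textbf{Errors.} The $\epsilon_i$ are i.i.d.\ and have a density. The density of $\zeta$ is at least $b_3$ on $[-M,M]$, where
\[
M=\frac{34b_1^2c_0\bar c^2}{b_2b_3}\,c_p^2\cO^2\,\cE.
\]
\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm}
Let Assumption~\ref{ass} hold and let $p\ge2/\alpha_0$. With probability at least $1-\exp(-n\cE^2)-\alpha_0$, every solution of \eqref{eq:est} with $\lambda=\lambda^*$ satisfies $\|\hat\beta(\lambda^*)-\beta^*\|_2\le\rho$, where
\begin{equation}\label{eq:rho}
\rho:=\frac{6b_1(c_0+2\bar c)}{b_2b_3}\,\cO c_p\,\cE
\ \le\ \frac{17b_1c_0\bar c}{b_2b_3}\,\cO c_p\,\cE.
\end{equation}
\end{theorem}

The right-hand side of \eqref{eq:rho} is the bound of Lin et al. The inequality in \eqref{eq:rho} holds because $c_0>1$ and $\bar c>2$ give $6c_0+12\bar c<15c_0\bar c$.

\section{Proof of the Finite-Sample Error Bound}\label{sec:proof}
We first prove a uniform deviation bound and then apply it twice, to the subgradient and to the loss. The hypotheses of Theorem~\ref{thm} are in force throughout.

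\subsection{A Uniform Deviation Bound}
Call a measurable function $\varphi:\R^2\to\R$ a \emph{centered kernel} if, for all $z,s,t$,
\[
|\varphi(z,s)-\varphi(z,t)|\le|s-t|,\qquad\varphi(z,0)=0,\qquad E\,\varphi(\zeta,t)=0.
\]
The first lemma treats independent summands. We need only the case $v=0$; the linear term is included to carry the induction.

\begin{lemma}\label{lem:induction}
Let $\varphi$ be a centered kernel, let $\zeta_1,\zeta_2,\dots$ be independent copies of $\zeta$, and fix $a,\theta>0$ and $x_1,x_2,\ldots\in[-a,a]^p$. For $m\ge0$ and $v\in\R^p$, set
\[
Z_m(v)=\max_{\|\gamma\|_1\le1}\Big\{v\T\gamma+\sum_{k=1}^m\varphi(\zeta_k,x_k\T\gamma)\Big\}.
\]
Then
\[
E\,e^{\theta Z_m(v)}\le2\cosh^{2m}(\theta a)\sum_{j=1}^p\cosh(\theta v_j).
\]
\end{lemma}

\begin{proof}
We use induction on $m$, for all $v$ at once. The case $m=0$ holds because $Z_0(v)=\|v\|_\infty$. For $m\ge1$, put
\[
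z_\pm=Z_{m-1}(v\pm x_m),\qquad\mu=\frac{z_++z_-}2,\qquad\tau=\frac{z_+-z_-}2.
\]
These quantities depend only on $\zeta_1,\dots,\zeta_{m-1}$. The objectives defining $z_+$ and $z_-$ differ by at most $2a$, so $|\tau|\le a$.

Given $\|\gamma\|_1\le1$, write $t=x_m\T\gamma$ and $A=v\T\gamma+\sum_{k<m}\varphi(\zeta_k,x_k\T\gamma)$. Then $A\pm t\le z_\pm=\mu\pm\tau$, that is, $A+|t-\tau|\le\mu$. Since $\varphi(\zeta_m,t)\le|t-\tau|+\varphi(\zeta_m,\tau)$, maximizing over $\gamma$ gives
\begin{equation}\label{eq:key}
Z_m(v)\le\mu+\varphi(\zeta_m,\tau).
\end{equation}

Conditionally on $\zeta_1,\dots,\zeta_{m-1}$, the variable $Y=\varphi(\zeta_m,\tau)$ has mean zero and lies in $[-a,a]$. By convexity, $e^{\theta Y}\le\cosh(\theta a)+(Y/a)\sinh(\theta a)$, so the conditional mean of $e^{\theta Y}$ is at most $\cosh(\theta a)$. Also $e^{\theta\mu}\le(e^{\theta z_+}+e^{\theta z_-})/2$. Hence \eqref{eq:key} and the induction hypothesis yield
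\begin{align*}
E\,e^{\theta Z_m(v)}
&\le\cosh(\theta a)\,\frac{E\,e^{\theta z_+}+E\,e^{\theta z_-}}2\\
&\le\cosh^{2m-1}(\theta a)\sum_{j=1}^p\big[\cosh(\theta v_j+\theta x_{mj})+\cosh(\theta v_j-\theta x_{mj})\big].
\end{align*}
The bracket equals $2\cosh(\theta v_j)\cosh(\theta x_{mj})\le2\cosh(\theta v_j)\cosh(\theta a)$.
\end{proof}

The second lemma passes from independent pairs to all pairs by Hoeffding's averaging.

\begin{lemma}\label{lem:pairs}
For a centered kernel $\varphi$ and $R\ge0$, let $W=\max_{\|\gamma\|_1\le R}\Ave\varphi(\zeta_{ij},d_{ij}\T\gamma)$. Then
\[
\pr(W>12b_1R\,\cE)\le e^{-n\cE^2}.
\]
\end{lemma}

\begin{proof}
The case $R=0$ is trivial. Otherwise put $a=2b_1R$ and $m=\lfloor n/2\rfloor\ge n/3$. For a permutation $\pi$ of $[n]$, let $P_\pi$ consist of the $m$ disjoint pairs $(\pi(2k-1),\pi(2k))$, $k\in[m]$, and set
\[
Z^\pi=\max_{\|\gamma\|_1\le R}\sum_{(i,j)\in P_\pi}\varphi(\zeta_{ij},d_{ij}\T\gamma).
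\]
Every ordered pair belongs to $P_\pi$ for the same number of permutations, so $mW\le\frac1{n!}\sum_\pi Z^\pi$. The variables $\zeta_{ij}$ with $(i,j)\in P_\pi$ are independent. Thus Lemma~\ref{lem:induction} applies to $Z^\pi$, with $v=0$ and the vectors $Rd_{ij}\in[-a,a]^p$. Jensen's inequality and $\cosh u\le e^{u^2/2}$ give
\[
E\,e^{\theta mW}\le\frac1{n!}\sum_\pi E\,e^{\theta Z^\pi}\le2p\,e^{m\theta^2a^2}.
\]
Take $\theta=3\cE/a$. By Markov's inequality and $2p\le p^2\le e^{2n\cE^2}$,
\[
\pr(W>6a\cE)\le2p\,e^{9m\cE^2-18m\cE^2}\le2p\,e^{-3n\cE^2}\le e^{-n\cE^2}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm}}
Put $\kappa=12b_1c_p\cE$, so that $2b_2b_3\rho=(c_0+2\bar c)\kappa\cO$. The distribution of $\zeta$ is symmetric because the errors are i.i.d.

\medskip
\noindent\textbf{Bound for $\lambda^*$.} Apply Lemma~\ref{lem:pairs} with $R=1$ to the centered kernel $-t\sign(z)$. Then $W=\|S_n\|_\infty$, so \eqref{eq:norms} gives $\pr(\Psi^d(S_n)>\kappa)\le e^{-n\cE^2}\le1/p<\alpha_0$. By \eqref{eq:lambda}, we have $\lambda^*\le c_0\kappa$.

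\medskip
\noindent\textbf{Bound for the loss.} Let $h(z,t)=|z-t|-|z|$ and $H(t)=E\,h(\zeta,t)$, which is finite since $|h(z,t)|\le|t|$. The symmetry of $\zeta$, the identity $|z-t|+|z+t|=2\max\{|z|,|t|\}$ and (A2) show that, for $|t|\le M$,
\[
H(t)=E\,(|t|-|\zeta|)_+\ge b_3\int_{-|t|}^{|t|}(|t|-|z|)\,dz=b_3t^2.
\]
Set $R=\bar c\,c_p\cO\rho$. If $\|\gamma\|_1\le R$, then $|d_{ij}\T\gamma|\le2b_1R\le M$ by \eqref{eq:rho}. Using $\sum_iX_i=0$, we obtain
\[
\Ave H(d_{ij}\T\gamma)\ge b_3\Ave(d_{ij}\T\gamma)^2=\frac{2b_3}{n-1}\|X\gamma\|_2^2.
\]
Both $h$ and $H$ are $1$-Lipschitz in $t$ and vanish at $t=0$, so $(H-h)/2$ is a centered kernel. Moreover, $L_0(\gamma)-L_0(0)=\Ave h(\zeta_{ij},d_{ij}\T\gamma)$ and $24b_1R\cE=2\bar c\kappa\cO\rho$. By Lemma~\ref{lem:pairs}, with probability at least $1-e^{-n\cE^2}$,
\begin{equation}\label{eq:lower}
\frac{2b_3}{n-1}\|X\gamma\|_2^2\le L_0(\gamma)-L_0(0)+2\bar c\kappa\cO\rho
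\qquad\text{for all }\|\gamma\|_1\le R.
\end{equation}

\medskip
\noindent\textbf{Bound for the error.} By \eqref{eq:lambda}, the event that \eqref{eq:lower} holds and $\Psi^d(S_n)\le\lambda^*/c_0$ has probability at least $1-e^{-n\cE^2}-\alpha_0$. Work on this event, and let
\[
K=\{\gamma:F_{\lambda^*}(\gamma)\le F_{\lambda^*}(0)\}.
\]
This set is convex, and it contains $0$ and every $\hat\beta(\lambda^*)-\beta^*$. Since $\beta^*$ is supported on $\Omega$, we have $\Psi(\beta^*)-\Psi(\beta^*+\gamma)\le\Psi_\Omega(\gamma)-\Psi_{\bar\Omega}(\gamma)$. Together with \eqref{eq:subgrad}, this gives, for $\gamma\in K$,
\begin{equation}\label{eq:basic}
-\frac{\lambda^*}{c_0}\Psi(\gamma)\le L_0(\gamma)-L_0(0)\le\lambda^*\big(\Psi_\Omega(\gamma)-\Psi_{\bar\Omega}(\gamma)\big).
\end{equation}
Comparing the two ends yields $\Psi_{\bar\Omega}(\gamma)\le(\bar c-1)\Psi_\Omega(\gamma)$. Hence the eigenvalue bound in (A1) applies to $\gamma$, and $\|\gamma\|_1\le\bar c\,c_p\cO\|\gamma\|_2$ by \eqref{eq:norms}.

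If $\Omega$ is empty, this forces $K=\{0\}$ and we are done. Otherwise $\rho>0$. Suppose that some $\gamma\in K$ has $\|\gamma\|_2=\rho$. Then $\|\gamma\|_1\le R$, and \eqref{eq:basic} gives $L_0(\gamma)-L_0(0)\le\lambda^*\Psi_\Omega(\gamma)\le c_0\kappa\cO\rho$. By (A1) and \eqref{eq:lower},
\[
2b_2b_3\rho^2<\frac{2b_3}{n-1}\|X\gamma\|_2^2\le(c_0+2\bar c)\kappa\cO\rho=2b_2b_3\rho^2,
\]
which is impossible. The convex set $K$ thus contains the origin and misses the sphere of radius $\rho$, so it lies inside that sphere.\qed

\section{Conclusion}\label{sec:conclusion}
The error bound for group Lasso regularized rank regression follows from the pathwise inequality \eqref{eq:key}, convexity and Markov's inequality. One deviation bound controls both the regularization parameter and the fluctuation of the loss. The penalty enters only through $\Psi=\Psi_\Omega+\Psi_{\bar\Omega}$ and \eqref{eq:norms}, so the proof also covers other norms with these properties, an extension noted by Lin et al.

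\end{document}
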